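# An Elementary Proof of the Ding–Tan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax inequality of Ding and Tan is proved under its original hypotheses, in a topological vector space that need not be Hausdorff. Beyond compactness and linear algebra, the proof uses only the Weierstrass approximation theorem and the existence of a real root of a real polynomial of odd degree. No fixed point theorem, KKM lemma, triangulation or integral is needed. Their variational inequalities of monotone type and their first quasi-variational inequality are then deduced, and their second quasi-variational inequality is shown to be false as stated.

## 1. Introduction

In what follows, vector spaces are over $\mathbb R$ or $\mathbb C$, $\operatorname{co}(B)$ is the convex hull of $B$, and $2^Y$ is the collection of nonempty subsets of $Y$. No separation axiom is assumed. Given a convex set $X$ and an extended real-valued function $\phi$ on $X\times X$, a minimax inequality in the sense of Fan [9] provides conditions under which some $\hat y\in X$ satisfies
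$$\phi(x,\hat y)\le 0\qquad\text{for all }x\in X.$$

The main theorem of Ding and Tan [7, Theorem 1], on which their other theorems rest, is such an inequality for two functions on a noncompact set. It contains Brouwer's fixed point theorem, so any proof must either quote a result of that strength or do the corresponding work. We do the work in Section 2, by a short dimension count showing that the equations
$$t_i^{\,d}=p_i(t_1,\dots,t_n),\qquad i=1,\dots,n,$$
have a real solution when the $p_i$ are real polynomials and $d$ is odd and large. At a solution, $t_i$ and $p_i(t)$ have the same sign. In Section 3 this sign property gives the minimax inequality directly. Sections 4 and 5, which are not needed for that proof, concern the applications made in [7].

## 2. Preliminaries

Write $\mathbb R[t]=\mathbb R[t_1,\dots,t_n]$ and $Q=[-2,2]^n$. The degree of a polynomial is its total degree. We use the Weierstrass theorem in the following form: *every continuous real function on $Q$ is a uniform limit of polynomials.*

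The first lemma is well known. Its proof is the argument used by Derksen [6] for commuting operators in odd dimension.

**Lemma 1.** *If $I$ is an ideal of $\mathbb R[t]$ and $\mathbb R[t]/I$ has odd finite dimension, then the members of $I$ have a common zero in $\mathbb R^n$.*

*Proof.* Among the odd-dimensional ideals of the algebra $\mathbb R[t]/I$, choose one, $V$, of least dimension. For each $i$, multiplication by $t_i$ on $V$ has a real eigenvalue $c_i$, because its characteristic polynomial has odd degree. The kernel and the image of multiplication by $t_i-c_i$ on $V$ are ideals whose dimensions add up to $\dim V$. The image is smaller than $V$, so its dimension is even. Hence the kernel has odd dimension and equals $V$.

Thus every polynomial $g$ acts on $V$ as the scalar $g(c)$, where $c=(c_1,\dots,c_n)$. The members of $I$ act as zero and $V\ne0$, so they vanish at $c$. ∎

**Lemma 2.** *Let $p_1,\dots,p_n\in\mathbb R[t]$. Then there exist an odd positive integer $d$ and a point $c\in Q$ such that $c_i^{\,d}=p_i(c)$ for all $i$.*

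*Proof.* Let $k\ge0$ bound the degrees of the $p_i$, and let $L$ bound the sum of the absolute values of the coefficients of each $p_i$. Fix an odd $d>k$ with $2^{d-k}>L$, and put $f_i=t_i^{\,d}-p_i$. In multi-index notation, for $a\in\{0,\dots,d-1\}^n$ and $b\in\{0,1,2,\dots\}^n$,
$$t^af^b=t^{a+db}+\text{terms of lower degree}.$$
By division with remainder, each monomial occurs exactly once as $t^{a+db}$. So the products $t^af^b$ are obtained from the monomials by a unitriangular change of basis, and they form a basis of $\mathbb R[t]$.

Multiplication by $f_i$ simply raises $b_i$ by one. Hence the ideal $I=(f_1,\dots,f_n)$ is spanned by the basis elements with $b\neq0$, and $\dim\mathbb R[t]/I=d^n$ is odd. By Lemma 1 the $f_i$ have a common zero $c\in\mathbb R^n$.

If $r=\max_i|c_i|$ exceeded $2$, we would have $r^d=\max_i|p_i(c)|\le Lr^k$, contrary to $2^{d-k}>L$. So $c\in Q$. ∎

## 3. The Minimax Inequality

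The following is Theorem 1 of [7].

**Theorem 1.** *Let $X$ be a nonempty convex subset of a topological vector space, and let $\phi,\psi:X\times X\to[-\infty,+\infty]$. Assume that:*

(a) *$\psi(x,x)\le0$ for every $x\in X$;*

(b) *for every $x\in X$, the restriction of $\phi(x,\cdot)$ to any nonempty compact subset of $X$ is lower semicontinuous;*

(c) *$\operatorname{co}\{x\in X:\phi(x,y)>0\}\subset\{x\in X:\psi(x,y)>0\}$ for every $y\in X$;*

(d) *$X$ has nonempty compact subsets $X_0$ and $K$, with $X_0$ convex, such that every $y\in X\setminus K$ satisfies $\phi(x,y)>0$ for some $x\in\operatorname{co}(X_0\cup\{y\})$.*

*Then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ for all $x\in X$.*

*Proof.* Put $P(y)=\{x\in X:\phi(x,y)>0\}$. By (a) and (c),
$$y\notin\operatorname{co}P(y)\qquad\text{for all }y\in X.\tag{1}$$
Suppose, to the contrary of the theorem, that $P(y)\neq\emptyset$ for every $y\in K$.

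(i) *Reduction to finitely many points.* By (b), the sets $\{y\in K:x\in P(y)\}$, $x\in X$, form an open cover of $K$. So some finite set $M\subset X$ meets $P(y)$ for every $y\in K$. The set $C=\operatorname{co}(X_0\cup M)\subset X$ is compact, being a continuous image of the product of $X_0$ and a simplex. It meets $P(y)$ for every $y\in C$: this follows from the choice of $M$ if $y\in K$, and from (d) otherwise. The same covering argument, now on $C$, gives $u_1,\dots,u_n\in C$ such that
$$P(y)\cap\{u_1,\dots,u_n\}\ne\emptyset\qquad\text{for all }y\in C.\tag{2}$$

(ii) *Choice of polynomials.* Let $D=\{t\in Q:\max_it_i\ge1\}$ and write $s^+=\max(s,0)$. Define a continuous map $\eta:D\to C$ and sets $A_i$ by
$$\eta(t)=\frac{\sum_it_i^+u_i}{\sum_it_i^+},\qquad A_i=\{t\in D:u_i\notin P(\eta(t))\}.$$
Each $A_i$ is closed by (b), and contains the $i$th unit vector by (1). By (2), the $A_i$ have no common point. Therefore
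$$\delta=\min_{t\in Q}\max_i\operatorname{dist}(t,A_i)>0.$$
Choose polynomials $p_i$ that differ by less than $1$ on $Q$ from the functions $3\delta^{-1}\operatorname{dist}(t,A_i)-1$. Then
$$p_i<0\ \text{ on }A_i,\qquad\max_ip_i>1\ \text{ on }Q.\tag{3}$$

(iii) *The contradiction.* By Lemma 2, there are an odd $d$ and $c\in Q$ with $c_i^{\,d}=p_i(c)$ for all $i$. By (3), some $c_i^{\,d}$ exceeds $1$. Since $d$ is odd, that $c_i$ exceeds $1$, so $c\in D$. Whenever $c_i>0$ we have $p_i(c)>0$, so $c\notin A_i$, which means that $u_i\in P(\eta(c))$. But $\eta(c)$ is a convex combination of just these $u_i$. Hence $\eta(c)\in\operatorname{co}P(\eta(c))$, contradicting (1). ∎

Step (i) is the compactness reduction of [7] in contrapositive form. Ding and Tan finish with Fan's lemma [8], which rests on the Knaster–Kuratowski–Mazurkiewicz theorem [10] and thus on Sperner's lemma. The other standard way to finish, due to Browder [3], uses a partition of unity and Brouwer's theorem. Both deductions are short because the difficulty lies in the theorem they quote. Indeed, if $g$ is a continuous self-map of a nonempty compact convex set $X\subset\mathbb R^m$, then Theorem 1 with $X_0=K=X$ and $\phi(x,y)=\psi(x,y)=(g(y)-y)\cdot(x-y)$ yields a fixed point, on taking $x=g(\hat y)$.

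The comparison to be made is therefore between complete proofs. The usual combinatorial proofs of the quoted theorems need a fine triangulation or Scarf's ordered grids, an incidence count, and a passage to the limit; see [15] and the recent formalization [12]. The analytic proofs of Milnor [13] and Rogers [16] need Weierstrass approximation together with the inverse function theorem and the change of variables formula. Here the two lemmas of Section 2 replace all of this except the approximation, and they are applied to the inequality with no intermediate fixed point or covering theorem.

The closest earlier work is the algebraic proof of the Borsuk–Ulam theorem by Knebusch [11] and by Arason and Pfister [1]; see Sjogren [17] for an account. That approach combines Weierstrass approximation with the theorem that $n$ real forms of odd degree in $n+1$ variables have a nontrivial real zero (Behrend [2]). The idea of pairing approximation with odd degree comes from there. The solvability in Lemma 2 is a special case of the theorem on forms, and the dimension count is a standard fact about polynomials with coprime leading monomials [4].

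What we add is the observation that the special equations $t_i^{\,d}=p_i(t)$ suffice, since they tie the sign of each weight to the sign of a prescribed polynomial. For these equations Bézout's count reduces to division with remainder, so no multiplicities, resultants or general position arguments arise. We have not seen this argument elsewhere.

## 4. Generalized Variational Inequalities

Let $X$ be a nonempty convex subset of a topological vector space $E$, and let $F$ be a vector space over the same field. Let $\langle\ ,\ \rangle$ be a bilinear functional on $F\times E$ such that each $\langle w,\cdot\rangle$ is continuous on $X$, and give $F$ the weak topology of this pairing. For $h:X\to\mathbb R$ and $T:X\to2^F$, put
$$\phi(x,y)=\sup_{u\in T(x)}\operatorname{Re}\langle u,y-x\rangle+h(y)-h(x),$$
$$\psi(x,y)=\inf_{w\in T(y)}\operatorname{Re}\langle w,y-x\rangle+h(y)-h(x).$$
We shall assume:

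(H) $h$ is convex and lower semicontinuous; $s\mapsto T(y+s(x-y))$ is lower semicontinuous on $[0,1]$ for all $x,y\in X$; and $\phi(x,y)>0$ implies $\psi(x,y)>0$.

**Theorem 2.** *Suppose that* (H) *holds and that $\phi$ satisfies condition* (d) *of Theorem 1. Then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ and*
$$\sup_{w\in T(\hat y)}\operatorname{Re}\langle w,\hat y-x\rangle\le h(x)-h(\hat y)\qquad\text{for all }x\in X.\tag{4}$$

*Proof.* We have $\psi(x,x)=0$. Also, $\phi(x,\cdot)$ is a supremum of lower semicontinuous functions, and $\psi(\cdot,y)$ is an infimum of concave functions. So Theorem 1 applies and gives $\hat y\in K$ with $\phi(\cdot,\hat y)\le0$.

Fix $x\in X$ and put $x_s=\hat y+s(x-\hat y)$. For $0<s\le1$, the inequality $\phi(x_s,\hat y)\le0$ and the convexity of $h$ show that $T(x_s)$ lies in the closed set
$$\{w\in F:\operatorname{Re}\langle w,\hat y-x\rangle\le h(x)-h(\hat y)\}.$$
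By lower semicontinuity at $s=0$, so does $T(\hat y)$. ∎

This deduction follows [7], and its last step is Minty's device [14]. Theorem 2 contains [7, Theorem 3], and gives [7, Theorem 2] when $E$ carries the weak topology of the pairing. We have nothing to add to the derivation of [7, Theorem 4] from Theorem 1.

## 5. Generalized Quasi-Variational Inequalities

We keep the notation of Section 4.

**Theorem 3.** *Suppose that* (H) *holds and that $S:X\to2^X$ has compact values. Suppose also that for each $z\in X$ there is a nonempty compact convex set $X(z)\subset X$ such that every $y\in X\setminus S(z)$ satisfies $\phi(x,y)>0$ for some $x\in\operatorname{co}(X(z)\cup\{y\})$. Then there is a point $\hat y\in S(\hat y)$ satisfying* (4).

*Proof.* Fix $z_0\in X$, and let $\hat y$ be given by Theorem 2 with $X_0=X(z_0)$ and $K=S(z_0)$. If $\hat y\notin S(\hat y)$, the hypothesis with $z=y=\hat y$ gives $x\in X$ with $\phi(x,\hat y)>0$, which is impossible. ∎

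*Remark 1.* Theorem 3 contains [7, Theorem 5]. Himmelberg's fixed point theorem, used there, is not needed. Neither are the local convexity and Hausdorff property of $E$, the upper semicontinuity of $S$, or the convexity of its values.

*Remark 2.* Theorem 6 of [7] omits the sets $X(z)$. It takes $E$ locally convex and Hausdorff, and $S$ upper semicontinuous with closed convex values in a fixed compact subset of $X$. It asserts that some $\hat y\in S(\hat y)$ satisfies the inequality in (4) for all $x\in S(\hat y)$.

This is false. Take $E=F=\mathbb R$ with the usual pairing, $X=[0,1]$, $h=0$, $T(x)=\{1\}$, and
$$S(y)=\begin{cases}\{1\},&y<\tfrac12,\\ [0,1],&y=\tfrac12,\\ \{0\},&y>\tfrac12.\end{cases}$$
Then $\phi(x,y)=\psi(x,y)=y-x$, and all the hypotheses hold. The only fixed point of $S$ is $\hat y=\tfrac12$, and the inequality fails at $x=0\in S(\hat y)$. The auxiliary map in the proof in [7] is here $z\mapsto\{\min S(z)\}$, whose graph is not closed. Cubiotti [5] gave a counterexample to related claims on implicit variational inequalities.
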